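\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bG}{{\boldsymbol\Gamma}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bK}{{\boldsymbol K}}
\newcommand{\bN}{{\boldsymbol N}}
\newcommand{\bZ}{{\boldsymbol Z}}

\title{Reweighted Min-Sum with Negative Weights\\ Converges without Diagonal Dominance}
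\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation, or min-sum, can diverge on a positive definite quadratic objective. Ruozzi and Tatikonda conjectured that a sufficiently large or sufficiently negative reweighting of the messages always makes the means converge. We prove that with asynchronous updates, \emph{every} choice of negative weights works, for every positive definite matrix and every order that keeps visiting all nodes. For cyclic orders and for suitably damped synchronous updates, we also prove linear convergence on every strongly convex pairwise objective with bounded mixed second differences. No diagonal dominance is needed. For quadratics, synchronous updates with damping $1/2$ converge under weights that depend only on the node degrees. An explicit example shows that no common weight rescues the undamped synchronous algorithm.
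\end{abstract}

\section{Introduction}
\label{sec:intro}

Many inference and learning tasks amount to minimizing a function whose terms live on the nodes and edges of a graph. The min-sum algorithm treats such a task by exchanging messages between neighbors. For a quadratic objective it is known as Gaussian Belief Propagation (GaBP), and its estimates are candidates for the mean of a Gaussian graphical model.

On a graph with cycles, however, convexity of the objective does not make min-sum converge. The standard guarantees assume diagonal dominance or a scaled form of it \cite{weiss,malioutov,mvr09,mvr10}. These conditions require the interactions at a node to be weaker than its own curvature. They already fail for some positive definite $3\times3$ matrices.

To get past this restriction, Ruozzi and Tatikonda \cite{rt} studied reweighted min-sum, which has one parameter $c_{ij}$ per edge and equals min-sum when all $c_{ij}=1$. They proved that for every positive definite matrix, suitable parameters keep the computation trees positive definite. They left the convergence of the means open. In \cite[Section~5.1]{rt} they conjectured that a sufficiently large, or sufficiently negative, choice of the parameters always makes the means converge. They reported this behavior empirically for the asynchronous algorithm, and for the synchronous algorithm with damping $1/2$.

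In this paper, we settle the conjecture for each schedule and extend the positive answers beyond quadratics.
\begin{itemize}
\item With asynchronous updates, all negative weights give convergence (Theorem~\ref{thm:async}). The objective may be any strongly convex pairwise function with bounded mixed second differences. The order is arbitrary for quadratics, and has bounded delays in general.
\item With synchronous updates, sufficiently negative weights and enough damping give linear convergence on the same class (Theorem~\ref{thm:sync}).
\item For quadratics, damping $1/2$ and $c_{ij}=-2/\max\{\deg i,\deg j\}$ work for every positive definite matrix (Theorem~\ref{thm:gauss}).
\item Without damping, the synchronous algorithm can fail for every common weight. With damping $1/2$, it can fail for all common weights of large magnitude (Proposition~\ref{prop:example}).
\end{itemize}
The main observation is that under negative weights and asynchronous updates, the sum of the minima of the beliefs is a decreasing \emph{upper} bound on the objective at the current estimate.

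\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The set of neighbors of node $i$ is $\partial i$. Bold letters denote matrices and vectors indexed by the whole graph. The vector $(\bx_{-j},y)$ is $\bx$ with its $j$-th block replaced by $y$. For messages, the subscript $ij$ means ``from $i$ to $j$''. A superscript $+$ marks a value after one update, and $\star$ marks the optimum.

\section{Problem Formulation}
\label{sec:prob}

Let $([n],\cE)$ be a simple undirected graph, with a variable $x_i\in\R^{d_i}$ at node $i$. We consider
\begin{align}\label{eq:f}
\underset{\bx}{\text{minimize}}\;\; f(\bx)\triangleq\sum_{i\in[n]}\phi_i(x_i)+\sum_{\{i,j\}\in\cE}\psi_{ij}(x_i,x_j),
\end{align}
with the convention $\psi_{ij}(x_i,x_j)=\psi_{ji}(x_j,x_i)$. Each $\psi_{ij}$ is real-valued and continuous. Each $\phi_i$ is proper and lower semicontinuous with values in $\R\cup\{+\infty\}$, so constraints and nonsmooth penalties on single variables are allowed. The \emph{Gaussian case} has scalar variables and
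\[
\phi_i(x_i)=\tfrac12\Gamma_{ii}x_i^2-h_ix_i,\qquad \psi_{ij}(x_i,x_j)=\Gamma_{ij}x_ix_j ,
\]
where $\bG$ is positive definite and $\cE$ consists of the pairs $i\ne j$ with $\Gamma_{ij}\neq0$.

Fix nonzero weights $c_{ij}=c_{ji}$. Reweighted min-sum \cite{rt} keeps a function $m_{ij}(x_j)$ on each directed edge. The belief and the estimate at node $i$ are
\[
B_i\triangleq\phi_i+\sum_{k\in\partial i}c_{ki}m_{ki},\qquad \mu_i\triangleq\operatorname*{argmin}B_i .
\]
With $b_i\triangleq B_i-B_i(\mu_i)$, the message update is
\begin{align}\label{eq:update}
m_{ij}(x)\;\leftarrow\;\min_y\Big[\frac{\psi_{ij}(y,x)}{c_{ij}}+b_i(y)-m_{ji}(y)\Big].
\end{align}
Additive constants in the messages never affect the estimates, so this normalization is only a convenience. We start from $c_{ij}m_{ij}=\psi_{ij}(x_i^0,\cdot)$ for an arbitrary $\bx^0\in\dom f$. In the Gaussian case we take $\bx^0=0$, which gives the usual zero messages. There are two schedules.

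\emph{Asynchronous updates.} Each step selects a node $j$ and applies \eqref{eq:update} to all messages into $j$. Every node is selected infinitely often. Time is divided into \emph{epochs}, which are blocks of consecutive steps that select every node at least once. The order is \emph{cyclic} if all epochs are the same permutation of $[n]$.

\emph{Synchronous updates with damping $\beta\in(0,1]$.} In parallel, each message is replaced by $1-\beta$ times itself plus $\beta$ times the right side of \eqref{eq:update}. The case $\beta=1$ is undamped.

Our goal is to choose the weights so that $\bmu$ converges to the minimizer $\bx^\star$. As in \cite{mvr10}, messages are exact functions. In the Gaussian case each one is described by two numbers. We make no claim that the curvatures of the beliefs give the true marginal variances.

\section{Review of Message Passing with or without Diagonal Dominance}
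\label{sec:review}

For ordinary GaBP, convergence was proved under diagonal dominance in \cite{weiss}, and under walk-summability or the equivalent convex decomposability in \cite{malioutov,mvr09}. For non-quadratic convex objectives, \cite{mvr10} proves convergence when the Hessian is scaled diagonally dominant. Damping alone does not remove such assumptions: there are positive definite models whose variances converge while the means are unstable for every damping \cite[Remark~8.19]{watanabe}.

Several methods handle all positive definite matrices by changing the algorithm. They add an outer loop with diagonal loading \cite{johnson}, or feed earlier estimates back as a regularizer \cite{zhang,kamper}. We keep the update \eqref{eq:update} unchanged.

Reweighting comes from fractional and tree-reweighted belief propagation \cite{wiegerinck,wainwright}. For suitable positive weights, sequential schedules increase a lower bound on the optimum \cite{kolmogorov}. Negative weights were used in \cite{liu} to bound the partition function from below, which corresponds to the direction of our bound. The closest work is \cite{rt}. Besides controlling the computation trees, it relates the algorithm to the Jacobi and Gauss--Seidel methods. To our knowledge, no earlier result gives convergence of the means of \eqref{eq:update} for all positive definite matrices.

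\section{Reweighted min-sum with negative weights}
\label{sec:main}

We address two questions. (Q1) Which weights make asynchronous updates converge? (Q2) How much damping is needed when all nodes update together? We work under the following assumption.

\begin{assumption}[Strong convexity and bounded interactions]\label{asp}
The function $f$ is $\sigma$-strongly convex, and it is $\tau$-strongly convex in each block when the other blocks are fixed in their domains, where $\tau\ge\sigma>0$. For each edge there is $L_{ij}=L_{ji}<\infty$ such that, for all arguments,
\begin{align}\label{eq:mixed}
|\psi_{ij}(y,x)-\psi_{ij}(y',x)-\psi_{ij}(y,x')+\psi_{ij}(y',x')|\le L_{ij}\|y-y'\|\,\|x-x'\| .
\end{align}
\end{assumption}

One may always take $\tau=\sigma$. Condition \eqref{eq:mixed} holds when the mixed second derivatives are bounded, and the bounds may be arbitrarily large compared with $\tau$. Every Gaussian case qualifies, with $\sigma=\lambda_{\min}(\bG)$, $\tau=\min_i\Gamma_{ii}$ and $L_{ij}=|\Gamma_{ij}|$.

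Unless stated otherwise, $c_{ij}=-\gamma_{ij}<0$. Define
\[
\ell\triangleq\max_i\sum_{j\in\partial i}L_{ij},\qquad \kappa\triangleq1+\frac{\ell}{\tau},\qquad \omega\triangleq\max_{\{i,j\}\in\cE}\frac{L_{ij}}{\gamma_{ij}\tau}.
\]
In terms of the scaled messages $\alpha_{ij}\triangleq c_{ij}m_{ij}$, we have $B_j=\phi_j+\sum_{i\in\partial j}\alpha_{ij}$, and \eqref{eq:update} replaces $\alpha_{ij}$ by
\begin{align}\label{eq:T}
T_{ij}(x)\triangleq\max_y\big[\psi_{ij}(y,x)-\alpha_{ji}(y)-\gamma_{ij}b_i(y)\big].
\end{align}
The negative sign has turned the minimum into a maximum, and maxima preserve convexity.

\begin{proposition}\label{prop:well}
Under Assumption~\ref{asp} and either schedule, all messages stay real-valued, the maximum in \eqref{eq:T} is attained, and each belief has a unique minimizer. Moreover,
\begin{align}\label{eq:growth}
b_j(x)\ge\tfrac{\tau}{2}\|x-\mu_j\|^2\quad\text{for all }j\text{ and }x.
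\end{align}
\end{proposition}

\begin{proof}
Call $\alpha_{ij}$ admissible if it is real-valued and is a supremum of functions of the form $\int\psi_{ij}(y,\cdot)\,\nu(dy)+\text{const}$, where each $\nu$ is a finitely supported probability measure on $\dom\phi_i$. The initial messages are admissible. Convex combinations of admissible messages are admissible, and admissible messages are lower semicontinuous.

Suppose all messages are admissible. For $y_i\in\dom\phi_i$, the function $\phi_j+\sum_{i\in\partial j}\psi_{ij}(y_i,\cdot)$ is a restriction of $f$ to block $j$, up to a constant. Hence $B_j$ is a supremum of averages of $\tau$-strongly convex functions. It is proper, lower semicontinuous and $\tau$-strongly convex, which gives $\mu_j$ and \eqref{eq:growth}.

Next, $\alpha_{ji}(y)\ge\int\psi_{ij}(y,x')\,\nu(dx')+\text{const}$ for some $\nu$. By \eqref{eq:mixed} and \eqref{eq:growth}, for fixed $x$ the bracket in \eqref{eq:T} is at most
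\[
\text{const}+L_{ij}\|y-\mu_i\|\int\|x-x'\|\,\nu(dx')-\tfrac{\gamma_{ij}\tau}{2}\|y-\mu_i\|^2 .
\]
The bracket is upper semicontinuous in $y$ and finite at $\mu_i$, so its maximum is finite and attained. Thus $T_{ij}$ is admissible, and induction completes the proof.
\end{proof}

We also need to compare blockwise improvements with the global gap. The next estimate follows the argument used for averaged block updates in distributed dual coordinate ascent \cite{jaggi,cho}.

\begin{proposition}\label{prop:local}
Let $\bx\in\dom f$, $\eta\in[0,1]$ and $\bxi=\bx+\eta(\bx^\star-\bx)$. Then
\[
\sum_j\big[f(\bx)-f(\bx_{-j},\xi_j)\big]\ge\eta\big(f(\bx)-f^\star\big)+\tfrac{\eta}{2}\big(\sigma(1-\eta)-\ell\eta\big)\|\bx-\bx^\star\|^2 .
\]
\end{proposition}

\begin{proof}
The left side differs from $f(\bx)-f(\bxi)$ by one mixed difference per edge. By \eqref{eq:mixed}, their total has absolute value at most $\sum_{\cE}L_{ij}\|\xi_i-x_i\|\|\xi_j-x_j\|\le\frac{\ell}{2}\eta^2\|\bx-\bx^\star\|^2$. Strong convexity gives $f(\bx)-f(\bxi)\ge\eta(f(\bx)-f^\star)+\frac\sigma2\eta(1-\eta)\|\bx-\bx^\star\|^2$.
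\end{proof}

The following theorem answers (Q1).

\begin{theorem}\label{thm:async}
Let Assumption~\ref{asp} hold, and run asynchronous updates with arbitrary negative weights. Start the clock after one initial epoch, and let $\bmu^{(t)}$ be the estimate after $t$ further epochs. There are finite $G$ and $H$ such that
\begin{align}\label{eq:rate}
\tfrac\sigma2\|\bmu^{(t)}-\bx^\star\|^2\le f(\bmu^{(t)})-f^\star\le 2^{-\lfloor t/H\rfloor}\,G\qquad(t\ge0)
\end{align}
in each of the following cases.
\begin{enumerate}
\item[(a)] The order is cyclic. Here one can take $H=1+\lceil 64(1+\omega)^4\kappa\,(1+\ell/\sigma)\rceil$.
\item[(b)] The epochs have bounded length.
\item[(c)] All $\psi_{ij}$ are bilinear, as in the Gaussian case, and the epochs are arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a decreasing upper bound.}
Call the more recently selected endpoint of an edge its \emph{head}, and the other endpoint its \emph{tail}. Suppose $e=\{i,j\}$ has head $j$. Since $T_{ij}$ depends only on the messages into $i$, we have $\alpha_{ij}=T_{ij}$. Taking $y=\mu_i$ in \eqref{eq:T} shows that
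\begin{align}\label{eq:X}
X_e(x)\triangleq\alpha_{ij}(x)+\alpha_{ji}(\mu_i)-\psi_{ij}(\mu_i,x)\ge0\quad\text{for all }x .
\end{align}
We call $X_e(\mu_j)$ the \emph{slack} of $e$. The potential
\begin{align}\label{eq:V}
V\triangleq\sum_iB_i(\mu_i)=f(\bmu)+\sum_{e\in\cE}(\text{slack of }e)
\end{align}
satisfies $V\ge f(\bmu)\ge f^\star$.

Now let a node $j$ be selected. On an edge whose head is already $j$, neither the messages nor $X_e$ change. An edge $e=\{i,j\}$ with tail $j$ \emph{flips}, meaning that $j$ becomes its head. Before the flip, $X_e(y)=\alpha_{ji}(y)+\alpha_{ij}(\mu_j)-\psi_{ij}(y,\mu_j)$. Therefore \eqref{eq:T} gives
\begin{align}\label{eq:gain}
\varepsilon\triangleq\alpha_{ij}(\mu_j)-\alpha^+_{ij}(\mu_j)=\min_y\big[X_e(y)+\gamma_{ij}b_i(y)\big]\ge0 .
\end{align}
We call $\varepsilon$ the \emph{gain} of the flip. Only the belief $B_j$ changes in this step. Applying \eqref{eq:growth} to $B_j^+$, we get
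\begin{align}\label{eq:descent}
V-V^+\ge\tfrac\tau2\|\mu_j^+-\mu_j\|^2+(\text{sum of the gains in this step}).
\end{align}
Let $V_t$ be the potential after $t$ epochs, and put $G=V_0-f^\star$. By \eqref{eq:descent}, all gains together are at most $G$, and all squared moves together are at most $2G/\tau$.

\emph{Step 2: the slacks are summable.}
Fix an edge and drop its subscripts from $L$, $\gamma$ and $\psi$. It flips at least once in every epoch. Number its flips $k=1,2,\dots$. Let $s_k$ be the slack just before flip $k$, and $\varepsilon_k$ the gain. Let $X_k$ be the function \eqref{eq:X} after flip $k$, and $X_0$ the one at time zero.

Suppose flip $k$ makes $j$ the head and $i$ the tail, and let $p_k$ be the estimate of $j$ just before the flip. Substituting \eqref{eq:T} into \eqref{eq:X} gives
\begin{align}\label{eq:rec}
X_k(x)=\max_y\big[M(y,x)+s_k-X_{k-1}(y)-\gamma b_i(y)\big],
\end{align}
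where $M(y,x)=\psi(y,x)-\psi(y,p_k)-\psi(\mu_i,x)+\psi(\mu_i,p_k)$. Using $X_{k-1}\ge0$, \eqref{eq:mixed} and \eqref{eq:growth}, and maximizing over $\|y-\mu_i\|$, we obtain
\begin{align}\label{eq:Xup}
0\le X_k(x)\le s_k+\tfrac{\omega L}{2}\|x-p_k\|^2 .
\end{align}
Let $p_k'$ be the estimate of $j$ just before flip $k+1$, so that $s_{k+1}=X_k(p_k')$. Let $z$ attain the maximum in \eqref{eq:rec} at $x=p_k'$, and put $u=\|z-\mu_i\|$. Then $s_{k+1}\le Lu\|p_k'-p_k\|+s_k-\gamma\tau u^2/2$. By Young's inequality,
\begin{align}\label{eq:u}
\tfrac{\gamma\tau}{4}u^2\le s_k-s_{k+1}+\omega L\|p_k'-p_k\|^2 .
\end{align}
Using the same $z$ in \eqref{eq:rec} at any other $x$ shows that $X_k(x)\ge s_{k+1}-Lu\|x-p_k'\|$. Hence \eqref{eq:gain} and \eqref{eq:growth} give $\varepsilon_{k+1}\ge s_{k+1}-L^2u^2/(2\gamma\tau)$. Together with \eqref{eq:u}, this yields
\begin{align}\label{eq:slack}
s_{k+1}\le\varepsilon_{k+1}+2\omega^2(s_k-s_{k+1})+2\omega^3L\|p_k'-p_k\|^2 .
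\end{align}

Consider families of non-overlapping time intervals, each contained in two consecutive epochs. Let $q_i$ be the supremum, over such families, of the sum of the squared net displacements of $\mu_i$ across the intervals. Put $Q=\sum_iq_i$ and $S=\sum_es_{e,1}$. The intervals between consecutive flips of an edge form such a family, so $\sum_k\|p_k'-p_k\|^2\le q_i+q_j$. Summing \eqref{eq:slack} over flips and edges gives
\begin{align}\label{eq:slacksum}
\sum_{e}\sum_{k\ge1}s_{e,k}\le(1+2\omega^2)S+G+2\omega^3\ell Q .
\end{align}

\emph{Step 3: the optimality gaps are summable.}
Fix $t\ge2$ and write $\bx=\bmu^{(t)}$. Put
\[
\eta=\frac{\sigma}{\sigma+2(1+\omega)\ell},\qquad\bxi=\bx+\eta(\bx^\star-\bx).
\]
Let $\delta_{i,t}$ be the largest distance between $x_i$ and an estimate of node $i$ held at any time from the start of epoch $t-1$ to the end of epoch $t$. Treating even and odd $t$ separately shows that $\sum_{t\ge2}\delta_{i,t}^2\le2q_i$.

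Consider the state $\bmu$ right after the last selection of $j$ in epoch $t$. Then $\mu_j=x_j$, and every edge at $j$ has head $j$. Thus $B_j=f(\bmu_{-j},\cdot)+\sum_{e\ni j}X_e+\text{const}$. The inequality $B_j(x_j)\le B_j(\xi_j)$ and \eqref{eq:Xup} give
\[
f(\bmu)-f(\bmu_{-j},\xi_j)+\sum_{e\ni j}X_e(x_j)\le\sum_{e\ni j}\Big[s_{e,k(e,j,t)}+\omega L_e\big(\|\xi_j-x_j\|^2+\delta_{j,t}^2\big)\Big].
\]
Here $k(e,j,t)$ is the latest flip of $e$ so far. It made $j$ the head, and it lies in epoch $t-1$ or $t$.

By \eqref{eq:mixed}, replacing $\bmu_{-j}$ by $\bx_{-j}$ in both values of $f$ changes the left side by at most $\sum_{i\in\partial j}L_{ij}\delta_{i,t}\|\xi_j-x_j\|$. Now sum over $j$. The nonnegative terms $X_e(x_j)$ include the slack of every edge at the end of epoch $t$, so their total is at least $V_t-f(\bx)$. We find
\[
\sum_j\big[f(\bx)-f(\bx_{-j},\xi_j)\big]+V_t-f(\bx)\le\sum_j\sum_{e\ni j}s_{e,k(e,j,t)}+(\omega+\tfrac12)\ell\Big(\eta^2\|\bx-\bx^\star\|^2+\sum_i\delta_{i,t}^2\Big).
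\]
Apply Proposition~\ref{prop:local}. By the choice of $\eta$, the terms in $\|\bx-\bx^\star\|^2$ cancel. Since $\eta\le1$ and $V_t\ge f(\bx)$,
\[
\eta(V_t-f^\star)\le\sum_j\sum_{e\ni j}s_{e,k(e,j,t)}+(\omega+\tfrac12)\ell\sum_i\delta_{i,t}^2 .
\]
Each flip appears on the right for one $j$ and at most two values of $t$. Summing over $t$, and using \eqref{eq:slacksum} and $1/\eta\le2(1+\omega)(1+\ell/\sigma)$, we conclude that
\begin{align}\label{eq:master}
\sum_{t\ge2}(V_t-f^\star)\le8(1+\omega)^4(1+\ell/\sigma)\,(G+S+\ell Q).
\end{align}

\emph{Step 4: cases (a) and (b).}
Suppose the right side of \eqref{eq:master} is at most $CG$. Since $V_t$ is nonincreasing, $V_H-f^\star\le G/2$ for $H=1+\lceil2C\rceil$. The argument can be restarted after any epoch, so \eqref{eq:rate} follows from \eqref{eq:V}. It remains to bound $S$ and $Q$ by multiples of $G$.

In a cyclic order, the tail of each edge is selected before its head moves. Hence $S$ is the total slack at time zero, and $S\le G$. A node moves at most twice in two epochs, so $Q\le4G/\tau$. Thus $G+S+\ell Q\le4\kappa G$, which proves (a).

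In any order, each slack is always at most $G$, so $S\le|\cE|G$. If epochs have at most $\Lambda$ steps, then $Q\le4\Lambda G/\tau$. This proves (b).

\emph{Step 5: case (c).}
We claim that there is $\Theta$, independent of the order, such that any state $(\bmu,V)$ and any later state $(\bmu',V')$ satisfy
\begin{align}\label{eq:disp}
\|\bmu'-\bmu\|^2\le\Theta\,(V-V').
\end{align}
This gives $Q\le n\Theta G$, and (c) follows as in Step 4.

We construct a constant $\Theta_m$ that is valid when at most $m$ distinct nodes are selected between the two states. Take $\Theta_0=0$. Suppose the set $U$ of selected nodes has size $m$. Extend the run beyond the later state by cycling through $U$. Starting from the earlier state, cut the run into shortest consecutive stretches that select all of $U$. Without its last step, a stretch selects fewer than $m$ nodes. By induction, \eqref{eq:descent} and Cauchy--Schwarz, \eqref{eq:disp} holds inside each stretch with $\Theta'=\Theta_{m-1}+2/\tau$.

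After the first stretch, the messages entering $U$ from outside no longer change. They are convex, being suprema of affine functions. Absorb them into the functions $\phi_j$ for $j\in U$. The resulting objective on $U$ is a restriction of $f$ plus a convex function, so it satisfies Assumption~\ref{asp} with the same constants. The remaining run is a run of the algorithm on this objective. Its epochs are the stretches, and its potential differs from $V$ by a constant. For that run, $S\le|\cE|G$ and $Q\le2n\Theta'G$. By \eqref{eq:master}, the distance from the potential to its limit $V_\infty$ halves every $H'$ stretches, where $H'$ does not depend on the order.

If the later state lies in the first $H'+1$ stretches, \eqref{eq:disp} holds with constant $(H'+1)\Theta'$. Otherwise $V-V'\ge(V-V_\infty)/2$, and summing over all stretches gives
\[
\|\bmu'-\bmu\|\le\Big(1+H'\sum_{a\ge0}2^{-a/2}\Big)\sqrt{\Theta'(V-V_\infty)}\le(1+4H')\sqrt{2\Theta'(V-V')} .
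\]
So $\Theta_m=2(1+4H')^2\Theta'$ works in both situations, and we take $\Theta=\Theta_n$.
\end{proof}

This theorem proves the conjecture of \cite{rt} for the asynchronous algorithm, with no threshold on the weights. The single choice $c_{ij}=-1$ works for every positive definite matrix. The size of the weights enters the bound only through $\omega$. For example, taking them proportional to the interactions, $c_{ij}=-L_{ij}/\tau$, gives accuracy $\epsilon$ in $O(\kappa(1+\ell/\sigma)\log(G/\epsilon))$ cyclic sweeps.

\subsection{Impact of parallel updates on convergence}

Under synchronous updates, edges have no head and \eqref{eq:X} is lost. We instead view a damped message as an average of responses to the sender's past estimates, plus an error. The averages are handled by the potential used for fictitious play in games with identical interests \cite{monderer}. The error is controlled by the weights.

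\begin{theorem}\label{thm:sync}
Let Assumption~\ref{asp} hold. Run synchronous updates with negative weights satisfying $|c_{ij}|\ge256\kappa L_{ij}/\tau$, and with $0<\beta\le1/(10\kappa)$. After $t$ iterations,
\[
\|\bmu^{(t)}-\bx^\star\|^2\le\Big(\frac{32}{\beta\tau}+\frac4\sigma\Big)\Big(1-\frac{\beta\sigma}{4(\sigma+4\ell)}\Big)^{t}\big(f(\bx^0)-f^\star\big).
\]
\end{theorem}

\begin{proof}
Put $\lambda=1/(64\kappa)$, so that $\omega\le\lambda/4$. Let $\nu_i$ start as the point mass at $x_i^0$, and update it by $\nu_i^+=(1-\beta)\nu_i+\beta\,\mathrm{Dirac}(\mu_i)$. Let $\by$ have independent blocks $y_i\sim\nu_i$, and define
\[
E_{ij}(x)=\alpha_{ij}(x)-\E\,\psi_{ij}(y_i,x),\quad \rho_j(x)=\E\|x-y_j\|,\quad r_j^2=\E\|y_j-\mu_j\|^2,\quad r^2=\sum_jr_j^2 .
\]
The function $\rho_j$ is $1$-Lipschitz, $\rho_j(\mu_j)\le r_j$, and $\rho_j\le\rho_j^++\beta r_j$.

\emph{Step 1: the errors have small slopes.}
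Define numbers $a_{ij}$, initially zero, by
\begin{align}\label{eq:a}
a_{ij}^+=(1-\beta)a_{ij}+\beta\lambda(r_i+r_j+a_{ji}).
\end{align}
We show by induction that
\begin{align}\label{eq:slope}
|E_{ij}(x)-E_{ij}(x')|\le L_{ij}\|x-x'\|\big(\lambda\max\{\rho_j(x),\rho_j(x')\}+a_{ij}\big).
\end{align}
Initially $E_{ij}=0$. In one iteration, $E_{ij}^+=(1-\beta)E_{ij}+\beta R_{ij}$, where $R_{ij}=T_{ij}-\psi_{ij}(\mu_i,\cdot)$. Let $z$ attain the maximum in \eqref{eq:T} at $x$, and put $u=\|z-\mu_i\|$. Compare the bracket at $z$ with the bracket at $\mu_i$. By \eqref{eq:mixed}, \eqref{eq:growth}, and \eqref{eq:slope} for $E_{ji}$,
\[
\tfrac{\gamma_{ij}\tau}{2}u^2\le L_{ij}u\big(\rho_j(x)+\lambda(r_i+u)+a_{ji}\big).
\]
Since $4\omega\le\lambda\le1$, this gives $u\le\lambda(\rho_j(x)+r_i+a_{ji})$. Using $z$ as a candidate at $x'$ shows that $R_{ij}(x)-R_{ij}(x')\le L_{ij}u\|x-x'\|$. Exchanging $x$ and $x'$, we see that $R_{ij}$ satisfies \eqref{eq:slope} with $\lambda(r_i+a_{ji})$ in place of $a_{ij}$. Taking the convex combination and using $\rho_j\le\rho_j^++\beta r_j$ completes the induction.

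Let $a^2=\sum L_{ij}a_{ij}^2$, summed over directed edges. By \eqref{eq:a} and the triangle inequality, $a^+\le(1-\frac\beta2)a+\frac\beta2\cdot4\lambda\sqrt\ell\,r$. Convexity of the square gives
\begin{align}\label{eq:a2}
(a^+)^2\le(1-\tfrac\beta2)a^2+8\beta\lambda^2\ell r^2 .
\end{align}

\emph{Step 2: descent of the averaged objective.}
Define
\[
\Phi=\E f(\by)-f^\star,\qquad\bar B_j=B_j-\sum_{i\in\partial j}E_{ij},\qquad\Delta=\sum_j\E\big[\bar B_j(y_j)-\bar B_j(\mu_j)\big].
\]
The value $\Phi^+$ is a quadratic polynomial in $\beta$. Its linear coefficient is $-\Delta$, and its quadratic coefficient is a sum of expected mixed differences. Hence
\begin{align}\label{eq:Phi}
\Phi^+\le\Phi-\beta\Delta+\tfrac12\beta^2\ell r^2 .
\end{align}
Let $W=\sum_j\E\,b_j(y_j)$. By \eqref{eq:slope}, $\E|E_{ij}(y_j)-E_{ij}(\mu_j)|\le L_{ij}(2\lambda r_j^2+a_{ij}r_j)$. With \eqref{eq:growth}, this gives
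\begin{align}\label{eq:W1}
\Delta\ge W-2\lambda\ell r^2-\sqrt\ell\,ar,\qquad W\ge\tfrac\tau2r^2 .
\end{align}
For a second bound on $W$, put $\eta=\sigma/(\sigma+4\ell)$, $\bxi=\by+\eta(\bx^\star-\by)$, $D_j^2=\E\|y_j-x_j^\star\|^2$ and $D^2=\sum_jD_j^2$. By \eqref{eq:slope},
\begin{align*}
\E|E_{ij}(y_j)-E_{ij}(\xi_j)|&\le L_{ij}\big(2\lambda\eta D_jr_j+\lambda\eta^2D_j^2+\eta D_ja_{ij}\big)\\
&\le L_{ij}\big(\tfrac32\eta^2D_j^2+\lambda r_j^2+\tfrac12a_{ij}^2\big).
\end{align*}
We have $W\ge\sum_j\E[B_j(y_j)-B_j(\xi_j)]$. By independence, $\E[\bar B_j(y_j)-\bar B_j(\xi_j)]=\E[f(\by)-f(\by_{-j},\xi_j)]$. Apply Proposition~\ref{prop:local} at $\by$. The terms in $D^2$ cancel by the choice of $\eta$, leaving
\begin{align}\label{eq:W2}
W\ge\eta\Phi-\lambda\ell r^2-\tfrac12a^2 .
\end{align}
Average the lower bounds on $W$ in \eqref{eq:W1} and \eqref{eq:W2}, and use $\sqrt\ell\,ar\le\frac{\tau}{16}r^2+\frac{4\ell}{\tau}a^2$. This gives
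\begin{align}\label{eq:Delta}
\Delta\ge\tfrac\eta2\Phi+\big(\tfrac{3\tau}{16}-\tfrac52\lambda\ell\big)r^2-4\kappa a^2 .
\end{align}

\emph{Step 3: a Lyapunov function.}
Let $\Psi=\Phi+16\kappa a^2\ge0$, which starts at $f(\bx^0)-f^\star$. By \eqref{eq:a2}, \eqref{eq:Phi} and \eqref{eq:Delta},
\[
\Psi^+\le\Psi-\beta\Big[\tfrac\eta2\Phi+4\kappa a^2+\big(\tfrac{3\tau}{16}-\tfrac52\lambda\ell-\tfrac12\beta\ell-128\kappa\lambda^2\ell\big)r^2\Big].
\]
Since $\ell\le\kappa\tau$, the coefficient of $r^2$ is at least $(\frac3{16}-\frac5{128}-\frac1{20}-\frac1{32})\tau\ge\frac{\tau}{16}$. Therefore
\[
\Psi^+\le(1-\tfrac{\beta\eta}{4})\Psi-\tfrac{\beta\tau}{16}r^2 .
\]
So $\Psi$ decays at the stated rate, and $r^2\le16\Psi/(\beta\tau)$. Finally, $\|\bmu-\bx^\star\|^2\le2r^2+2D^2$, and $D^2\le2\Phi/\sigma$ by strong convexity.
\end{proof}

\subsection{Determining the weights for a fixed damping factor}

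The damping in Theorem~\ref{thm:sync} depends on the objective. In the Gaussian case we can fix it in advance and choose the weights from the graph alone.

For weights of either sign, write $c_{ij}m_{ij}(x)=\frac12g_{ij}x^2+w_{ij}x+\text{const}$, and set
\[
P_i=\Gamma_{ii}+\sum_{k\in\partial i}g_{ki},\qquad A_{ij}=P_i-\frac{g_{ji}}{c_{ij}} .
\]
The estimates and updates are well defined exactly when all $P_i$ and $A_{ij}$ are positive. In that case $\mu_i=(h_i-\sum_kw_{ki})/P_i$, and \eqref{eq:update} reads
\begin{align}\label{eq:gauss}
g_{ij}\leftarrow-\frac{\Gamma_{ij}^2}{c_{ij}A_{ij}},\qquad
w_{ij}\leftarrow\frac{\Gamma_{ij}}{A_{ij}}\Big(h_i-\sum_{k\in\partial i}w_{ki}+\frac{w_{ji}}{c_{ij}}\Big).
\end{align}
We use two standard facts about this recursion.

(F1) The recursion for $\bw$ is affine, with coefficients that depend on $\bg$. Suppose $\bg$ converges geometrically to a limit with all $A_{ij}>0$, and the limiting linear part has spectral radius below one. Then $\bw$ converges geometrically. To see this, use a norm in which the limiting linear part is a contraction.

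(F2) A fixed point with $\Gamma_{ij}^2\ne c_{ij}^2A_{ij}A_{ji}$ on all edges has $\bmu=\bx^\star$. Indeed, by \eqref{eq:gauss} the numbers $e_{ij}=g_{ij}\mu_j+w_{ij}-\Gamma_{ij}\mu_i$ satisfy $e_{ij}=\Gamma_{ij}e_{ji}/(c_{ij}A_{ij})$, so they vanish. Summing over $i\in\partial j$ gives $(\bG\bmu)_j=h_j$.

\begin{theorem}\label{thm:gauss}
In the Gaussian case, run synchronous updates with negative weights and damping $\beta>0$ such that
\[
\beta\Big(2+\max_i\sum_{j\in\partial i}|c_{ij}|\Big)\le2 .
\]
Then the estimates converge geometrically to $\bG^{-1}\bh$. In particular, this holds for $\beta=1/2$ and $c_{ij}=-2/\max\{\deg i,\deg j\}$.
\end{theorem}

\begin{proof}
\emph{Quadratic coefficients.} The damped update is $g_{ij}^+=(1-\beta)g_{ij}+\beta\Gamma_{ij}^2/(\gamma_{ij}A_{ij})$. Here $A_{ij}$ is $\Gamma_{ii}$ plus a linear function of $\bg$ with nonnegative coefficients. Put $\overline g_{ij}=\Gamma_{ij}^2/(\gamma_{ij}\Gamma_{ii})$ and $\underline g_{ij}=\beta\Gamma_{ij}^2/(\gamma_{ij}A_{ij}(\overline\bg))>0$. The update maps the box $[0,\overline\bg]$ into $[\underline\bg,\overline\bg]$. On the latter box,
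\[
\sum_{kl}\Big|\frac{\partial\log g_{ij}^+}{\partial\log g_{kl}}\Big|\le\frac1{g_{ij}^+}\Big[(1-\beta)g_{ij}+\frac{\beta\Gamma_{ij}^2}{\gamma_{ij}A_{ij}}\Big(1-\frac{\Gamma_{ii}}{A_{ij}}\Big)\Big]<1 .
\]
By compactness, the update is a contraction for the maximum norm in logarithmic coordinates. So $\bg$ converges geometrically to a positive fixed point.

At this point $g_{ij}(\gamma_{ij}P_i+g_{ji})=\Gamma_{ij}^2=g_{ji}(\gamma_{ij}P_j+g_{ij})$. Hence $\theta_{ij}\triangleq g_{ij}/P_j$ equals $\theta_{ji}$, and
\begin{align}\label{eq:zeta}
\zeta_{ij}\triangleq\frac{\Gamma_{ij}}{\sqrt{P_iP_j}\,(\theta_{ij}+\gamma_{ij})}\quad\text{satisfies}\quad\zeta_{ij}^2=\frac{\Gamma_{ij}^2}{c_{ij}^2A_{ij}A_{ji}}=\frac{\theta_{ij}}{\theta_{ij}+\gamma_{ij}}<1 .
\end{align}

\emph{Linear coefficients.} Use the coordinates $v_{ij}=w_{ij}/\sqrt{\gamma_{ij}P_j}$, and define
\[
(\bZ\bv)_{ij}=\zeta_{ij}v_{ji},\qquad(\bN\bv)_i=\sum_{k\in\partial i}\sqrt{\gamma_{ki}}\,v_{ki},\qquad\bK=\bI+\bN^T\bN .
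\]
By \eqref{eq:gauss}, the limiting undamped linear part is $-\bZ\bK$. The matrix $\bZ$ is symmetric with $\|\bZ\|<1$. The matrix $\bN\bN^T$ is diagonal, with largest entry $C=\max_i\sum_j\gamma_{ij}$. Thus $-\bZ\bK$ is similar to the symmetric matrix $-\bK^{1/2}\bZ\bK^{1/2}$, and its eigenvalues are real and greater than $-(1+C)$.

These eigenvalues are all below one exactly when $\bZ+\bK^{-1}\succ0$. Consider
\[
\begin{pmatrix}\bI+\bZ&\bN^T\\ \bN&\bI+\bN\bN^T\end{pmatrix}.
\]
Both diagonal blocks are positive definite, so one Schur complement is positive definite if and only if the other is. The first is $\bI+\bZ-\bN^T(\bI+\bN\bN^T)^{-1}\bN=\bZ+\bK^{-1}$. The second is $\bI+\bN\bN^T-\bN(\bI+\bZ)^{-1}\bN^T$. Invert $\bI+\bZ$ in its $2\times2$ blocks and use \eqref{eq:zeta}. The diagonal and edge entries of the second complement are
\[
1-\sum_{j\in\partial i}\frac{\gamma_{ij}\zeta_{ij}^2}{1-\zeta_{ij}^2}=1-\sum_{j\in\partial i}\theta_{ij}=\frac{\Gamma_{ii}}{P_i},\qquad\frac{\gamma_{ij}\zeta_{ij}}{1-\zeta_{ij}^2}=\frac{\Gamma_{ij}}{\sqrt{P_iP_j}},
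\]
and its other entries vanish. This matrix is congruent to $\bG$, so it is positive definite.

The damped linear part therefore has its spectrum in $(1-\beta(2+C),\,1)\subseteq(-1,1)$. Now (F1), (F2) and \eqref{eq:zeta} finish the proof.
\end{proof}

\subsection{Large weights of either sign}

The conjecture also mentions large positive weights. For Gaussian models, this case follows by perturbing the Jacobi and Gauss--Seidel iterations, whose relation to the algorithm was noted in \cite{rt}.

\begin{proposition}\label{prop:large}
In the Gaussian case, let all weights equal $c$, and let $\lambda_{\max}$ be the largest eigenvalue of $\operatorname{diag}(\bG)^{-1}\bG$. Use a cyclic order, or synchronous updates with a fixed $\beta\in(0,1]$ such that $\beta\lambda_{\max}<2$. For all sufficiently large $|c|$, the estimates converge geometrically to $\bG^{-1}\bh$.
\end{proposition}

\begin{proof}
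On the cube $\|\bg\|_\infty\le\min_i\Gamma_{ii}/(2n)$, we have $P_i,A_{ij}\ge\Gamma_{ii}/4$ for large $|c|$. The first map in \eqref{eq:gauss} and its derivatives are $O(1/|c|)$ there. It is thus a contraction of the cube in the maximum norm. Under either schedule, $\bg$ stays $O(1/|c|)$ and converges geometrically.

As $|c|\to\infty$, the limiting update of $\bw$ tends to $w_{ij}\leftarrow\Gamma_{ij}\mu_i$, with $\mu_i=(h_i-\sum_kw_{ki})/\Gamma_{ii}$. Under this update, $\bmu$ follows the Gauss--Seidel iteration or the damped Jacobi iteration. The first converges because $\bG\succ0$, and the second because also $\beta\lambda_{\max}<2$. For $\bh=0$ and any initial $\bw$, we get $\bmu\to0$ and then $\bw\to0$. So the linear part, taken over one sweep in the cyclic case, has spectral radius below one. By continuity this persists for large $|c|$, and (F1) and (F2) apply.
\end{proof}

\section{A Worked Example}
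\label{sec:example}

To show that the conditions on the synchronous schedule cannot simply be dropped, we use the complete graph on eight nodes, with $\Gamma_{ii}=1$, $\Gamma_{ij}=1/2$ for $i\ne j$, and $h_i=1$. The eigenvalues of $\bG$ are $1/2$ and $9/2$. Asynchronous updates converge here for all negative weights, by Theorem~\ref{thm:async}. Synchronous updates converge for $\beta=1/2$ and $c_{ij}=-2/7$, by Theorem~\ref{thm:gauss}.

\begin{proposition}\label{prop:example}
On this instance, run synchronous updates from zero messages with a common weight $c\neq0$.
\begin{enumerate}
\item[(a)] If $\beta=1$, then for every $c$ the algorithm becomes undefined or its estimates diverge.
\item[(b)] If $\beta=1/2$, then for all sufficiently large $|c|$ the algorithm is well defined and its estimates diverge.
\end{enumerate}
\end{proposition}

\begin{proof}
By symmetry, all directed edges carry the same pair $(g_t,w_t)$ at iteration $t$. Put $k=7-1/c$. Then $A_t=1+kg_t$, $P_t=A_t+g_t/c$, and each estimate equals $(1-7w_t)/P_t$.

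(a) Suppose $A_t,P_t>0$ for all $t$. With $\chi=k/(4c)$, the recursion \eqref{eq:gauss} becomes
\[
A_0=1,\qquad A_{t+1}=1-\frac{\chi}{A_t},\qquad w_{t+1}=\frac{1-kw_t}{2A_t}.
\]
If $\chi>1/4$, the positive sequence $A_t$ would decrease to a real root of $A^2-A+\chi$, and there is none. So $\chi\le1/4$. We have $A_t=F_{t+1}/F_t$, where $\sum_tF_tz^t=1/(1-z+\chi z^2)$. Hence $A_t$ converges to the larger root $A\ge1/2$.

Put $\zeta=1/(2cA)$ and $\lambda=k/(2A)$. Since $P_t\to A(1-\zeta^2)$, we have $|\zeta|\le1$. Moreover, $1+\lambda\zeta=1/A$ and $\lambda+\zeta=7/(2A)$, so
\[
(1-\lambda)(1-\zeta)=-\frac{5}{2A}<0 .
\]
It follows that $\lambda>1$. Solving the recursion for $w_t$ gives
\[
w_{t+1}F_{t+1}=\tfrac12(-k/2)^t\sum_{s=0}^tF_s\,(-2/k)^s .
\]
Because $k/2>A$, the series converges. Its sum is $1/(1-z+\chi z^2)$ at $z=-2/k$, which is nonzero. As $F_t^{1/t}\to A$, we get $|w_t|^{1/t}\to\lambda>1$. Since $P_t$ is positive and bounded, the estimates diverge.

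(b) As in the proof of Proposition~\ref{prop:large}, $g_t=O(1/|c|)$ uniformly in $t$, so the algorithm is well defined. The damped recursion gives, uniformly in $t$,
\[
w_{t+1}-\tfrac19=\big(-\tfrac54+O(1/|c|)\big)\big(w_t-\tfrac19\big)+O(1/|c|).
\]
Since $w_0=0$, induction shows that $|w_t-\frac19|\ge\frac19(\frac98)^t$ for large $|c|$. The estimates diverge.
\end{proof}

The conjecture of \cite{rt} therefore holds for asynchronous updates and for suitably damped synchronous updates. It fails for undamped synchronous updates with a common weight. At damping $1/2$, large weights can fail, while the small negative weights of Theorem~\ref{thm:gauss} always succeed.

\end{document}
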